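# Kernelized Elastic Net Regularization: Exact Learning Rates, and the Need for Both Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelized elastic net regularization (KENReg) fits a kernel expansion centered at the sample points and penalizes both the $\ell^1$-norm and the squared $\ell^2$-norm of its coefficients. Feng, Lv, Hang, and Suykens (2016) bounded the error of this estimator, without truncation, in terms of a capacity exponent $p$ and two approximation exponents. In this letter, we determine the best learning exponent under their assumptions, throughout their parameter range. First, we prove matching upper and lower bounds for general kernels. In their basic case, the rate improves from $m^{-2/(2+5p)}$ to the minimax rate $m^{-2/(2+p)}$. Second, we determine the exact exponent for Mercer kernels, which can be much larger. Finally, we show that both penalties can be necessary. On an open set of exponents, KENReg is minimax optimal, while the untruncated kernelized Lasso and $\ell^2$ coefficient regularization are polynomially slower for every choice of their parameters.

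## 1 Introduction

Learning with a kernelized dictionary allows kernels that are not positive definite and penalties that act directly on the coefficients. Its analysis is delicate because the dictionary is itself random.

Let $\mathcal X\subset\mathbb R^d$ be compact. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be an independent sample from a distribution $\rho$ with marginal $\rho_{\mathcal X}$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. For a continuous kernel $K$ on $\mathcal X\times\mathcal X$, write $K_u=K(\cdot,u)$ and $f_{\boldsymbol\alpha}=\sum_i\alpha_iK_{x_i}$. KENReg, the kernel form of the elastic net (Zou & Hastie, 2005), returns $f_{\mathbf z}=f_{\boldsymbol\alpha_{\mathbf z}}$, where

$$\boldsymbol\alpha_{\mathbf z}\in\arg\min_{\boldsymbol\alpha\in\mathbb R^m}\frac1m\sum_{i=1}^m(y_i-f_{\boldsymbol\alpha}(x_i))^2+\Omega(\boldsymbol\alpha),\qquad \Omega(\boldsymbol\alpha)=\lambda_1\|\boldsymbol\alpha\|_1+\lambda_2\|\boldsymbol\alpha\|_2^2. \tag{1.1}$$

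We allow $\lambda_2=0$ (the kernelized Lasso) and $\lambda_1=0$ ($\ell^2$ coefficient regularization). Our statements apply to every minimizer.

Each penalty has been studied on its own. The $\ell^1$ and $\ell^q$ schemes were analyzed through empirical covering numbers by Shi, Feng, and Zhou (2011), Shi (2013), and Shi, Huang, Feng, and Suykens (2019). In that literature the estimator is commonly truncated to a bounded interval. The $\ell^2$ scheme was analyzed through integral operators by Sun and Wu (2011) and Guo and Shi (2019). If the singular values of the integral operator are $O(j^{-1/p})$ with $p<1$, and $f_\rho$ satisfies a source condition of order $r\in[1/2,2]$, it attains the optimal rate $m^{-2r/(2r+p)}$. This requires a summability condition on the singular functions, which Mercer kernels satisfy (see also Mao, Shi, & Guo, 2022). Rates of this form are classical for kernel ridge regression (Steinwart, Hush, & Scovel, 2009).

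For the combined penalty, De Mol, De Vito, and Rosasco (2009) treat a fixed dictionary, and Hebiri and van de Geer (2011) show benefits over the Lasso in correlated linear models. The closest work to ours is Feng, Lv, Hang, and Suykens (2016), whose theorem 1 bounds the error of $f_{\mathbf z}$ itself. Chen, Xu, Zou, Jin, and Xu (2019) extended the study of KENReg to Markov samples.

### 1.1 Objectives of the Letter

We answer three questions about theorem 1 of Feng et al. (2016). What is the best rate under its assumptions? How much is gained when the kernel is positive semidefinite? Can the two penalties together achieve a rate that neither achieves alone?

Section 2 states the generalization bounds, and section 3 gives the error analysis. Section 4 proves the matching lower bounds. Section 5 separates KENReg from its two special cases, and section 6 concludes. Proofs not given in the text are in the appendix.

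## 2 Preliminaries and Main Results on Generalization Bounds

For functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L^1_{\rho_{\mathcal X}}$ and $L^2_{\rho_{\mathcal X}}$, and $\|f\|_{\mathbf x}^2=\frac1m\sum_if(x_i)^2$. A Mercer kernel is a continuous, symmetric, positive semidefinite kernel. Its reproducing kernel Hilbert space is denoted by $(\mathcal H_K,\|\cdot\|_K)$.

### 2.1 Difficulties in Error Analysis and Proposed Method

An untruncated estimator may be large, and concentration inequalities for its squared loss pay for that size. We therefore first bound the error at the design points, where the size is irrelevant. We then pass from $\|\cdot\|_{\mathbf x}$ to $\|\cdot\|_2$ in a separate step.

For Mercer kernels, the two penalties handle different steps. The $\ell^1$ term limits the amount of noise that is fitted. The $\ell^2$ term controls the estimator away from the sample, through the inequality

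$$\|f_{\boldsymbol\theta}\|_K^2=\sum_i\theta_if_{\boldsymbol\theta}(x_i)\le\sqrt m\,\|\boldsymbol\theta\|_2\,\|f_{\boldsymbol\theta}\|_{\mathbf x}. \tag{2.1}$$

### 2.2 Construction of the Instrumental Functions

Let $L_Kh=\int K_u\,h(u)\,d\rho_{\mathcal X}(u)$. For $\gamma>0$ and $0<\lambda\le1$, set

$$\mathcal D(\lambda)=\min_{h\in L^2_{\rho_{\mathcal X}}}\left\{\|L_Kh-f_\rho\|_2^2+\lambda\|h\|_1^2+\lambda^\gamma\|h\|_2^2\right\}.$$

This is the functional $\mathcal D_w(\lambda)$ of Feng et al. (2016) with their weight $w=\lambda^{\gamma-1}$. A constant weight corresponds to $\gamma=1$. Let $h_\lambda$ be the minimizer, and put $g_\lambda=L_Kh_\lambda$ and $q=\|h_\lambda\|_2$.

Following the stepping-stone method (Wu & Zhou, 2005, 2008), we compare $f_{\mathbf z}$ with an explicit kernel expansion. For a confidence parameter $t\ge1$, we truncate the Monte Carlo coefficients of Feng et al. (2016):

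$$\beta_i^0=\frac1m\,h_\lambda(x_i)\,\mathbf 1\left\{|h_\lambda(x_i)|\le q\sqrt{m/t}\right\}.$$

For a Mercer kernel we add a correction, in the spirit of regularized quadrature (Bach, 2017). With $T_{\mathbf x}f=\frac1m\sum_if(x_i)K_{x_i}$ acting on $\mathcal H_K$ and $\eta>0$, set

$$v=(T_{\mathbf x}+\eta I)^{-1}(g_\lambda-f_{\boldsymbol\beta^0}),\qquad \beta_i^\eta=\beta_i^0+\frac{v(x_i)}m .$$

Neither vector depends on the responses.

### 2.3 Assumptions and Generalization Bounds

Let $\mathcal B$ be the closure in $C(\mathcal X)$ of the finite sums $\sum_jc_jK_{u_j}$ with $\sum_j|c_j|\le1$. Note that $L_Kh\in\|h\|_1\mathcal B$. We use the three assumptions of Feng et al. (2016).

**Assumption 1** (Capacity Assumption). For some $0<p<2$, the uniform covering numbers satisfy $\log\mathcal N_\infty(\mathcal B,s)\le c_ps^{-p}$ for all $s>0$.

The *weak form* of assumption 1 requires this bound only for empirical $\ell^2$ metrics, uniformly over all finite samples.

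**Assumption 2** (Boundedness Assumption). $|y|\le1$ and $|K|\le1$.

**Assumption 3** (Model Assumption). For some $0<\tau\le1$ and $\gamma\ge1$, we have $\mathcal D(\lambda)\le c_\tau\lambda^\tau$ for all $0<\lambda\le1$.

Feng et al. (2016) allow $0<\gamma\le2\tau$. Requiring $\gamma\ge1$ loses nothing. If $\gamma<1$, take $\lambda^\gamma$ as the new parameter and use $\|h\|_1\le\|h\|_2$. Assumption 3 then holds for the pair $(\min\{\tau/\gamma,1\},1)$, and the relation $\gamma\le2\tau$ is preserved.

Below, $C$ and $c$ denote positive constants that depend only on $p,c_p,\tau,\gamma,c_\tau$. Define

$$\Theta_1=\min\left\{\frac{2\tau}{2\tau+p},\frac\tau\gamma\right\},\qquad \kappa=\max\left\{1,\frac{2(\gamma-\tau)}{1+p}\right\},\qquad \Theta_2=\frac{2\tau}{2\tau+\kappa p}. \tag{2.2}$$

**Theorem 1.** *Suppose that assumptions 1 to 3 hold. Let $0<\lambda\le1$ satisfy $m\lambda^{\tau+p/2}\ge1$, and take $\lambda_1=\lambda^{(1+\tau)/2}$ and $0\le\lambda_2\le m\lambda^\gamma$. For $0<\delta<1$, with confidence $1-\delta$,*

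$$\|f_{\mathbf z}-f_\rho\|_2^2\le C\left(1+\frac{\log(10/\delta)}{m\lambda^\gamma}\right)^3\lambda^\tau .$$

*In particular, $\lambda=m^{-\Theta_1/\tau}$ gives the bound $C\log^3(10/\delta)\,m^{-\Theta_1}$. If $m\lambda\ge\log^2(2m)$, the weak form of assumption 1 suffices.*

**Corollary 1.** *Under assumptions 1 to 3 with $\tau=\gamma=1$, take $(\lambda_1,\lambda_2)=(m^{-2/(2+p)},m^{p/(2+p)})$. With probability at least $1-10\exp(-m^{p/(2+p)})$,*

$$\|f_{\mathbf z}-f_\rho\|_2^2\le Cm^{-2/(2+p)}.$$

**Theorem 2.** *Let $K$ be a Mercer kernel, and suppose that assumptions 2 and 3 hold with $\gamma\le2\tau$. Consider either of the following cases.*

*(a) The weak form of assumption 1 holds, and $\lambda=m^{-2/(2\tau+\kappa p)}$.*

*(b) No capacity assumption is made, $\kappa=1$, and $\lambda=(\sqrt{\log(2m)}/m)^{2/(2\tau+1)}$.*

*Take $\lambda_1=\lambda^{(\tau+\kappa)/2}$ and $\lambda_2=m\lambda^\gamma$. For $0<\delta<1$, with confidence $1-\delta$,*

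$$\|f_{\mathbf z}-f_\rho\|_2^2\le C\log^2(10/\delta)\,\lambda^\tau .$$

*In case (a), $\lambda^\tau=m^{-\Theta_2}$.*

Several remarks are in order.

- **Comparison with Feng et al. (2016).** Their exponent is $\Theta_0=\min\{\tau/A,\,1-(\gamma-\tau)/A\}$. Here $2A=3p+2-2p\tau$ if $2-p\ge(3p+2)\tau$, and $2A=(4+\tau)p+2\tau$ otherwise. In both cases $A>\tau+p/2$. Also $\Theta_0\le\tau/\gamma$, with equality only if $A=\gamma$. Hence $\Theta_2>\Theta_0$ always. Likewise $\Theta_1>\Theta_0$ except when $A=\gamma$, where section 4 shows that no improvement is possible for general kernels. Theorem 1 also removes the restriction $\gamma\le2\tau$.

- **Optimality.** By section 4, $m^{-\Theta_1}$ is the exact worst-case order for general kernels, and $m^{-\Theta_2}$ is the exact worst-case order for Mercer kernels with $p<1$. For Mercer kernels with $p\ge1$, the exponent $2\tau/(2\tau+1)$ of case (b) is optimal. We do not know whether its logarithm is needed.

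- **Comparison with $\ell^2$ regularization.** Assumption 3 yields source conditions of every order below $\tau/\gamma$. The results recalled in section 1 thus correspond to the exponent $2\tau/(2\tau+\gamma p)$. This equals $\Theta_2$ when $\gamma=1$ and is strictly smaller when $\gamma>1$.

- **Confidence.** If $t=\log(10/\delta)\le m$ is known, choosing $\lambda=(t/m)^{\Theta_1/\tau}$ in theorem 1 gives the bound $C(t/m)^{\Theta_1}$.

## 3 Generalization Error Analysis

Throughout this section, assumption 2 holds, $t\ge1$, and $\epsilon=\lambda^{\tau/2}$.

### 3.1 Decomposing the Generalization Error

Two applications of the triangle inequality give the following decomposition.

**Proposition 1.** *For every $\boldsymbol\beta\in\mathbb R^m$, we have $\|f_{\mathbf z}-f_\rho\|_2^2\le2\mathbf T_1+8\mathbf T_2+8\mathbf T_3+2\mathbf T_4$, where*

$$\begin{aligned}\mathbf T_1&=\|g_\lambda-f_\rho\|_2^2,&\mathbf T_2&=\|f_{\boldsymbol\beta}-g_\lambda\|_{\mathbf x}^2,\\ \mathbf T_3&=\|f_{\mathbf z}-f_{\boldsymbol\beta}\|_{\mathbf x}^2,&\mathbf T_4&=\|f_{\mathbf z}-g_\lambda\|_2^2-2\|f_{\mathbf z}-g_\lambda\|_{\mathbf x}^2.\end{aligned}$$

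We will use Bernstein's inequality in Hilbert spaces (Pinelis, 1994).

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_m$ be independent copies of a random element $\zeta$ of a separable Hilbert space, with $\|\zeta\|\le b$ and $\mathbb E\|\zeta\|^2\le\sigma^2$. With confidence $1-2e^{-t}$,*

$$\Big\|\frac1m\sum_i\zeta_i-\mathbb E\zeta\Big\|\le C\left(bt/m+\sigma\sqrt{t/m}\right).$$

### 3.2 Approximation Error

**Proposition 2.** *Under assumption 3,*

$$\mathbf T_1\le C\epsilon^2,\qquad \|g_\lambda\|_\infty\le\|h_\lambda\|_1\le C\epsilon\lambda^{-1/2},\qquad q\le C\epsilon\lambda^{-\gamma/2}.$$

*If $K$ is a Mercer kernel and $\gamma\le2\tau$, then also $\|g_\lambda\|_\infty\le C\log(2/\lambda)$. In all cases, with confidence $1-2e^{-t}$,*

$$\|g_\lambda-f_\rho\|_{\mathbf x}^2\le C\left(\epsilon^2+(1+\|g_\lambda\|_\infty)^2\,t/m\right). \tag{3.1}$$

**Proof.** The first bounds follow from the definition of $\mathcal D$. In the Mercer case, for $0<s\le s'\le\min\{2s,1\}$,

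$$\|g_s-g_{s'}\|_K^2=\int(h_s-h_{s'})(g_s-g_{s'})\,d\rho_{\mathcal X}\le Cs^{(\tau-\gamma)/2}s^{\tau/2}\le C.$$

Moreover $\|g_1\|_K\le\|h_1\|_1\le C$. Summing over dyadic scales gives $\|g_\lambda\|_\infty\le\|g_\lambda\|_K\le C\log(2/\lambda)$. Equation 3.1 is lemma 1 applied to $(g_\lambda-f_\rho)^2$. ∎

### 3.3 Bounding the Hypothesis Error Term $\mathbf T_2$

**Proposition 3.** *(a) Let $H=L^2_{\rho_{\mathcal X}}$, or let $H=\mathcal H_K$ if $K$ is a Mercer kernel. With confidence $1-6e^{-t}$,*

$$\|f_{\boldsymbol\beta^0}-g_\lambda\|_H\le Cq\sqrt{t/m},\qquad \|\boldsymbol\beta^0\|_1\le\|h_\lambda\|_1+Cq\sqrt{t/m},\qquad m\|\boldsymbol\beta^0\|_2^2\le Cq^2.$$

*(b) Let $K$ be a Mercer kernel and $E=\|f_{\boldsymbol\beta^0}-g_\lambda\|_K$. For every sample,*

$$\|f_{\boldsymbol\beta^\eta}-g_\lambda\|_K\le E,\qquad \|f_{\boldsymbol\beta^\eta}-g_\lambda\|_{\mathbf x}^2\le\eta E^2,$$

$$\|\boldsymbol\beta^\eta-\boldsymbol\beta^0\|_1\le\sqrt m\,\|\boldsymbol\beta^\eta-\boldsymbol\beta^0\|_2\le E/\sqrt\eta .$$

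The correction thus gains a factor $\eta$ in the hypothesis error, at the price of larger coefficients. This trade-off produces the exponent $\kappa$.

### 3.4 Bounding the Sample Error Terms $\mathbf T_3$ and $\mathbf T_4$

The next bound uses localization by convexity (van de Geer, 2002) and the entropy approach to the Lasso (van de Geer & Lederer, 2013).

**Proposition 4.** *Let $R\ge\epsilon$, $\lambda_1=\epsilon^2/R$, and $\lambda_2\ge0$. Suppose that either*

*(i) the weak form of assumption 1 holds and $(R/\epsilon)^p\le m\epsilon^2$, or*

*(ii) $K$ is a Mercer kernel and $(R/\epsilon)\sqrt{\log(2m)}\le m\epsilon^2$.*

*If $\boldsymbol\beta$ depends only on $x_1,\dots,x_m$, then with confidence $1-e^{-t}$,*

$$\mathbf T_3+\Omega(\boldsymbol\alpha_{\mathbf z})\le C\left(\|f_{\boldsymbol\beta}-f_\rho\|_{\mathbf x}^2+\Omega(\boldsymbol\beta)+\epsilon^2+t/m\right).$$

For $\mathbf T_4$ we need two norm comparisons. The first follows a chaining argument of Rudelson (1999) and Guédon, Mendelson, Pajor, and Tomczak-Jaegermann (2007).

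**Proposition 5.** *Put $J=1$ under assumption 1, and $J=\log(2m)$ under its weak form. Let $\omega=\min\{1,(t+J^2)/m\}$. With confidence $1-e^{-t}$, for all $R>0$ and $f\in R\mathcal B$,*

$$\|f\|_2^2\le2\|f\|_{\mathbf x}^2+CR^2\omega,\qquad \|f\|_{\mathbf x}^2\le2\|f\|_2^2+CR^2\omega .$$

The second is the covariance comparison of Rudi, Canas, and Rosasco (2013), written in terms of quadratic forms.

**Lemma 2.** *Let $K$ be a Mercer kernel with $|K|\le1$. With confidence $1-e^{-t}$, for all $f\in\mathcal H_K$,*

$$\|f\|_2^2\le2\|f\|_{\mathbf x}^2+C\,\frac{t+\log m}m\,\|f\|_K^2 .$$

## 4 Optimality of the Generalization Bounds

Our lower bounds are worst-case bounds in the usual sense: the kernel is fixed, and the distribution may depend on $m$.

Let $\mathcal X\subset\mathbb R^3$ consist of the closed unit ball $D$, a convergent sequence of distinct points, and its limit. The sequence and its limit lie outside $D$, and the limit is not a term of the sequence. Split the sequence into consecutive blocks $\mathcal X_N$ of sizes $N=2,4,8,\dots$. Let $H_N$ be the Sylvester–Hadamard matrix, which is symmetric, has entries $\pm1$, and satisfies $H_N^2=NI$. Define two kernels, equal to zero except as follows.

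| Kernel | On $D\times D$ | On $\mathcal X_N\times\mathcal X_N$ |
|---|---|---|
| $K^-$, for $0<p<2$ | $x^{(1)}u^{(2)}+x^{(2)}u^{(1)}$ | $N^{1/2-1/p}H_N$ |
| $K^+$, for $0<p<1$ | $\langle x,u\rangle$ | $N^{1-1/p}I_N$ |

Both are symmetric and bounded by one. They are continuous because the block entries tend to zero, and $K^+$ is a Mercer kernel.

**Lemma 3.** *Both kernels satisfy assumption 1 with exponent $p$.*

Call $\rho$ *admissible* if it satisfies assumptions 2 and 3 with $c_\tau=8$.

**Theorem 3.** *Fix $0<\tau\le1$ and $\gamma\ge1$. For all large $m$, each of the following inequalities holds with probability at least $1/10$.*

*(a) For either kernel and every estimator $\hat f$, some admissible $\rho$ gives $\|\hat f-f_\rho\|_2^2\ge cm^{-2\tau/(2\tau+p)}$.*

*(b) For $K^-$, some admissible $\rho$ gives $\inf_{\boldsymbol\alpha}\|f_{\boldsymbol\alpha}-f_\rho\|_2^2\ge cm^{-\tau/\gamma}$.*

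*(c) For $K^+$, if $\gamma\le2\tau$ and $\kappa>1$, some admissible $\rho$ gives $\inf_{\lambda_1,\lambda_2\ge0}\|f_{\mathbf z}-f_\rho\|_2^2\ge cm^{-\Theta_2}$.*

Parts (a) and (b) match theorem 1. For $p<1$, parts (a) and (c) match theorem 2(a). Data-driven tuning cannot improve either rate. If $p\ge1$, the kernels $K^+$ built with any $p'<1$ satisfy assumption 1, so no exponent above $2\tau/(2\tau+1)$ holds for all Mercer kernels.

The rate in part (a) is the minimax rate for every $\gamma$. To see this, take $\lambda=m^{-2/(2\tau+p)}$. By proposition 2, $g_\lambda\in C\epsilon\lambda^{-1/2}\mathcal B$, and this set has a uniform $\epsilon$-net of logarithmic size at most $Cm\epsilon^2$. Least squares over the net, truncated to $[-1,1]$, has error $O(\epsilon^2)$ by Bernstein's inequality and a union bound.

Consequently, KENReg is minimax optimal over general kernels exactly when $\gamma\le\tau+p/2$. Over Mercer kernels with $p<1$ and $\gamma\le2\tau$, it is minimax optimal exactly when $\gamma\le\tau+(1+p)/2$.

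**Proof of Theorem 3.** We start with four preparations, which are used again in section 5.

*Admissibility.* Suppose that $f_\rho=L_Kh$ and that, for one $\lambda\in(0,1]$,

$$\max\left\{\|f_\rho\|_2^2,\ \lambda\|h\|_1^2,\ \lambda^\gamma\|h\|_2^2\right\}\le4\lambda^\tau. \tag{4.1}$$

Then $\mathcal D(s)\le8s^\tau$ for all $s$: use the test function $0$ for $s\ge\lambda$, and $h$ for $s<\lambda$. If $u$ is an atom of mass $\pi$ and $r>0$, then $rK_u=L_Kh$ with $\|h\|_1=r$ and $\|h\|_2^2=r^2/\pi$.

*Scales.* Given $k\ge1$, put

$$\lambda=m^{-2/(2\tau+kp)},\qquad \eta=\lambda^{k/2},\qquad e_0=\sqrt{N/m}, \tag{4.2}$$

where $N$ is the largest power of two with $N^{-1/p}\ge16\eta$. Then $c\lambda^\tau\le e_0^2\le\lambda^\tau$, and both $N$ and $m/N$ tend to infinity.

*Isolated points.* Suppose that $x$ occurs $n_x\ge1$ times in the sample, with mean response $\bar y_x\ne0$. Suppose also that $K(x,x)>0$ and that $K(x,x_i)=0$ whenever $x_i\ne x$. Put $s_x=K(x,x)n_x/m$.

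The coefficients attached to $x$ decouple from the others. For a given sum, equal coefficients minimize the penalty. Hence $f_{\mathbf z}(x)$ minimizes $r\mapsto(r-\bar y_x)^2+\lambda_1|r|/s_x+\lambda_2r^2/(ms_x^2)$, which gives

$$f_{\mathbf z}(x)=\phi_x\bar y_x,\qquad \phi_x=\frac{\big(1-\lambda_1/(2s_x|\bar y_x|)\big)_+}{1+\lambda_2/(ms_x^2)}. \tag{4.3}$$

The factor $\phi_x$ is nondecreasing in $s_x$ and in $|\bar y_x|$.

*The noise block.* For $K^+$, give each point of $\mathcal X_N$ mass $1/(2N)$, with fair random signs as responses. Call $j\in\mathcal X_N$ *good* if $s_j\ge4\eta$ and $|\bar y_j|\ge e_0$.

By the inequalities of Chebyshev and Markov, the fraction of points with $m/(4N)\le n_j\le m/N$ tends to one in probability. Such a point is good if $|\bar y_j|\ge n_j^{-1/2}$. Given the design, these events are independent. By the central limit theorem, each has probability above $0.3$ for large $m$. So with probability tending to one, at least $N/4$ points are good. On that event,

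$$\int_{\mathcal X_N}(f_{\mathbf z}-f_\rho)^2\,d\rho_{\mathcal X}\ge\frac{e_0^2}8\min_{j\text{ good}}\phi_j^2. \tag{4.4}$$

*Part (a).* Take $k=1$ and let $\rho_{\mathcal X}$ be uniform on $\mathcal X_N$. For $\boldsymbol\varsigma\in\{\pm1\}^N$, let $y\in\{\pm1\}$ have mean $e_0\varsigma_j/8$ at the point $j$. For both kernels, $L_K$ is $N^{-1/p}$ times an isometry. Thus $f_\rho=L_Kh$ with $\|h\|_1\le\|h\|_2\le e_0\lambda^{-1/2}$, and equation 4.1 holds.

The Varshamov–Gilbert bound (see Tsybakov, 2009) gives at least $2^{N/8}$ sign vectors at mutual Hamming distance at least $N/8$. The corresponding regression functions have squared distances at least $e_0^2/128$. The Kullback–Leibler divergences between the laws of the samples are at most $3m(e_0/8)^2=3N/64$. By Fano's inequality, every test errs under one of these laws with probability at least

$$1-\frac{3N/64+\log2}{(N/8)\log2},$$

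which exceeds $1/10$ for large $N$. An error of the minimum distance test forces $\|\hat f-f_\rho\|_2^2\ge e_0^2/512$.

*Part (b).* Give $u=(1,0,0)$ mass $1/m$, and give $b=(0,1,0)$ the remaining mass. Put $\lambda=m^{-1/\gamma}$, $f_\rho=\lambda^{\tau/2}K_u$, and $y=f_\rho(x)$. Then equation 4.1 holds. With probability tending to $e^{-1}$, the point $u$ is not sampled. In that case every $f_{\boldsymbol\alpha}$ vanishes at $b$, whereas $f_\rho(b)=\lambda^{\tau/2}$.

*Part (c).* Take $k=\kappa=2(\gamma-\tau)/(1+p)$. Then $m/\eta=\lambda^{-\gamma}$, and $e_0^2\le\eta$ because $\kappa\le2\tau$. To the noise block, add $u=(1,0,0)$ with mass $1/m$ and $b=(\sqrt\eta,0,0)$ with mass $1/2-1/m$. Put $f_\rho=e_0\eta^{-1/2}K_u$, with noiseless responses at $u$ and $b$. Then $|f_\rho|\le1$ and $f_\rho(b)=e_0$. The three quantities in equation 4.1 are at most $e_0^2+1/m$, $\lambda$, and $e_0^2$, so $\rho$ is admissible.

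With probability tending to $e^{-1}$, the point $u$ is not sampled, $b$ is sampled, and equation 4.4 holds. Then $b$ is isolated, with $s_b\le\eta$ and $\bar y_b=e_0$. So $\phi_j\ge\phi_b$ for every good $j$ and all $\lambda_1,\lambda_2$. Therefore

$$\|f_{\mathbf z}-f_\rho\|_2^2\ge\frac{e_0^2}4(1-\phi_b)^2+\frac{e_0^2}8\phi_b^2\ge\frac{e_0^2}{16}.\qquad∎$$

## 5 Interplay between the Two Penalties

Theorem 1 permits $\lambda_2=0$, whereas theorem 2 uses both penalties. We now show that neither can be dropped from theorem 2.

**Theorem 4.** *Let $1<\gamma\le2\tau<2-p$, and put*

$$\kappa_*=\min\left\{\gamma,\frac{3-2\tau}{1+p}\right\}>1.$$

*For the Mercer kernel $K^+$ and all large $m$, there is an admissible $\rho$ such that, with probability at least $1/10$,*

$$\inf_{\lambda_1,\lambda_2\ge0,\ \lambda_1\lambda_2=0}\|f_{\mathbf z}-f_\rho\|_2^2\ge c\,m^{-2\tau/(2\tau+\kappa_*p)}.$$

If in addition $\gamma<3/2$, then $\kappa<\kappa_*$. KENReg is then polynomially faster than the better of its two special cases, even when these are tuned with knowledge of $f_\rho$. If $\gamma\le\tau+(1+p)/2$, KENReg is also minimax optimal. For example, $(p,\tau,\gamma)=(1/2,3/5,6/5)$ gives the following exponents.

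| Result | Exponent |
|---|---|
| KENReg, Feng et al. (2016) | $12/35$ |
| KENReg, general kernels | exactly $1/2$ |
| Either penalty alone, Mercer kernels | at most $2/3$ |
| KENReg, Mercer kernels | exactly $12/17$ (minimax) |

**Proof of Theorem 4.** Use equation 4.2 with $k=\kappa_*$, and put $\sigma=\sqrt\lambda$ and $\pi=\lambda^{\kappa_*-1}$. The hypotheses give

$$\tfrac12<\tau+\tfrac{\kappa_*p}2<1,\qquad \kappa_*(1+p)\le3-2\tau,\qquad 0<\kappa_*-1\le\tau .$$

Hence

$$m\sigma\ge1,\qquad m\sigma^2\to0,\qquad m\sigma^3\le\eta,\qquad e_0^2\le\pi\to0,\qquad \eta=\sigma\sqrt\pi\le\pi .$$

To the noise block, add the points

$$u=(1,0,0),\quad a=(\sigma\sqrt m,\,2\sqrt\sigma,\,0),\quad b=(0,\sqrt\sigma,0),\quad w=(0,0,\sqrt{\eta/\pi}),$$

which lie in $D$ for large $m$. Give $u$ and $a$ mass $1/m$ each, and give $w$ mass $\pi$. The point $b$ receives the remaining mass, which is at least $1/3$. Put $f_\rho=(e_0/\sigma)(K_b+K_w)$, with noiseless responses at these four points. Then

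$$f_\rho(u)=0,\qquad f_\rho(a)=2e_0,\qquad f_\rho(b)=e_0,\qquad f_\rho(w)=e_0/\sqrt\pi .$$

These values are at most one. Furthermore,

$$\|f_\rho\|_2^2\le4e_0^2,\qquad \lambda\|h\|_1^2=4e_0^2,\qquad \lambda^\gamma\|h\|_2^2\le\lambda^{\gamma-1}e_0^2(3+1/\pi)\le4e_0^2,$$

so $\rho$ is admissible.

We work on the event that $a$ is sampled exactly once, $u$ is not sampled, $b$ is sampled, $0<s_w\le4\eta$, and equation 4.4 holds. Since $m\pi\ge N\to\infty$, the probability of this event tends to $e^{-2}>1/10$.

*The case $\lambda_1=0$.* The point $w$ is isolated. By equation 4.3, $\phi_j\ge\phi_w$ for every good $j$. The error is therefore at least $e_0^2(1-\phi_w)^2+e_0^2\phi_w^2/8\ge e_0^2/16$.

*The case $\lambda_2=0$.* Let $c_a$ and $c_b$ be the sums of the coefficients attached to $a$ and $b$, and put $r=\sigma(c_b+2c_a)$. Then

$$f_{\mathbf z}(b)=r,\qquad f_{\mathbf z}(a)=2r+m\sigma^2c_a,\qquad f_{\mathbf z}(u)=\sigma\sqrt m\,c_a .$$

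The points $b$ and $u$ contribute at least $(r-e_0)^2/3+\sigma^2c_a^2$ to the error. We may therefore assume that $|r-e_0|\le e_0/4$ and $\sigma|c_a|\le e_0/4$, which forces $c_b>0$.

The pair $(c_a,c_b)$ minimizes

$$\frac{n_b}m(r-e_0)^2+\frac1m\left(2(r-e_0)+m\sigma^2c_a\right)^2+\lambda_1(|c_a|+|c_b|).$$

Move it in the direction $(1,-2)$. This leaves $r$ unchanged and lowers the penalty at rate at least $\lambda_1$. Optimality thus requires

$$\lambda_1\le2\sigma^2\left(2(r-e_0)+m\sigma^2c_a\right)\le\tfrac32m\sigma^3e_0\le\tfrac32\eta e_0 .$$

Equation 4.3 now gives $\phi_j\ge13/16$ for every good $j$, and equation 4.4 completes the proof. ∎

The first case also applies to kernel ridge regression, whose shrinkage factor $s_x/(s_x+\mu)$ is increasing in $s_x$. The second case uses the value of $f_{\mathbf z}$ at an unsampled point, and we make no such claim for the truncated Lasso.

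## 6 Conclusion

We determined the learning exponents of KENReg under the assumptions of Feng et al. (2016).

- For general kernels, the exact exponent is $\min\{2\tau/(2\tau+p),\,\tau/\gamma\}$.
- For Mercer kernels with $\gamma\le2\tau$, it is $\Theta_2$ with $p$ replaced by $\min\{p,1\}$.
- On an open set of exponents, the minimax rate is attained by the two penalties together and by neither alone.

As in that work, our parameter choices use the exponents in the assumptions. We have not addressed adaptation to unknown exponents.

## Appendix: Technical Proofs

We use three standard facts (Boucheron, Lugosi, & Massart, 2013, chapters 6, 12, and 13).

- **Dudley's bound.** If a centered process has subgaussian increments for a metric and vanishes at some index, its expected absolute supremum is at most $C\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds$.
- **Convex concentration.** A convex $\Lambda$-Lipschitz function of independent variables, each confined to an interval of length 2, exceeds its mean by more than $\Lambda\sqrt{8t}$ with probability at most $e^{-t}$.
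- **Bousquet's inequality.** Let $W$ be the largest absolute deviation of empirical from true means over a separable class of $[0,1]$-valued functions with second moments at most $r^2$. With confidence $1-e^{-t}$, $W\le2\mathbb EW+C(r\sqrt{t/m}+t/m)$.

### A.1 Proof of Proposition 3

(a) We may assume $q>0$. Let $b=q\sqrt{m/t}$ and $\bar h=h_\lambda\mathbf 1\{|h_\lambda|\le b\}$. Since $\|K_u\|_H\le1$,

$$\|L_K\bar h-g_\lambda\|_H\le\|\bar h-h_\lambda\|_1\le q^2/b=q\sqrt{t/m}.$$

The variables $\bar h(x)K_x$ and $|\bar h(x)|$ are bounded by $b$ and have second moments at most $q^2$. Lemma 1 bounds both deviations by $Cq\sqrt{t/m}$. The variable $\bar h(x)^2$ is bounded by $b^2$ and has second moment at most $b^2q^2$, so its deviation is at most $Cq^2$. These three estimates prove (a).

(b) Put $e=g_\lambda-f_{\boldsymbol\beta^0}$. Since $f_{\boldsymbol\beta^\eta}=f_{\boldsymbol\beta^0}+T_{\mathbf x}v$, we have $g_\lambda-f_{\boldsymbol\beta^\eta}=\eta v$. The spectral theorem gives $\|\eta v\|_K\le E$ and

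$$\|v\|_{\mathbf x}^2=\langle T_{\mathbf x}(T_{\mathbf x}+\eta I)^{-2}e,e\rangle_K\le E^2/\eta .$$

Finally, $\sqrt m\,\|\boldsymbol\beta^\eta-\boldsymbol\beta^0\|_2=\|v\|_{\mathbf x}$. ∎

### A.2 Proof of Proposition 4

Condition on the design. The variables $\xi_i=y_i-f_\rho(x_i)$ are independent and centered, and each lies in an interval of length 2. Let $\Delta$ be the expression in parentheses in the proposition. Put $r^2=L\Delta$, where $L\ge6$ is a constant chosen below, and define

$$Z=\sup\Big\{\frac1m\sum_i\xi_if_{\boldsymbol\theta}(x_i):\ \|f_{\boldsymbol\theta}\|_{\mathbf x}\le r,\ \|\boldsymbol\theta\|_1\le R'\Big\},\qquad R'=\frac{2r^2}{\lambda_1}=\frac{2Rr^2}{\epsilon^2}.$$

In case (i), Dudley's bound gives

$$\mathbb EZ\le\frac C{\sqrt m}(R')^{p/2}r^{1-p/2}\le Cr^2(\epsilon/r)^{1-p/2}\le Cr^2L^{-(2-p)/4}.$$

In case (ii), let $\mathbf K$ be the kernel matrix. Let $P$ project onto its top $k=\min\{m,\lceil\sqrt L\,m\epsilon^2\rceil\}$ eigenvectors. Since $m\epsilon^2\ge1$, we have $k\le2\sqrt L\,m\epsilon^2$. The part $\frac1m\boldsymbol\xi^\top P\mathbf K\boldsymbol\theta$ contributes at most $r\sqrt{k/m}\le Cr^2L^{-1/4}$ to $\mathbb EZ$.

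The remaining part vanishes if $k=m$. Otherwise, the remaining eigenvalues are at most $m/k$, because $\operatorname{tr}\mathbf K\le m$. The $j$th column of $(I-P)\mathbf K$ thus has squared norm at most $(m/k)\mathbf K_{jj}\le m/k$. By the subgaussian maximal inequality, this part contributes at most

$$CR'\sqrt{\frac{\log(2m)}{mk}}\le Cr^2L^{-1/4}.$$

In both cases, $Z$ is convex and $(r/\sqrt m)$-Lipschitz in $\boldsymbol\xi$. With confidence $1-e^{-t}$, it follows that $Z\le\mathbb EZ+r^2\sqrt{8/L}$. Fix $L$ so large that this bound is at most $r^2/16$.

Let $G(\boldsymbol\alpha)=\|f_{\boldsymbol\alpha}-f_{\boldsymbol\beta}\|_{\mathbf x}^2+\Omega(\boldsymbol\alpha)$, so that $G(\boldsymbol\beta)<r^2$. Suppose that $G(\boldsymbol\alpha_{\mathbf z})>r^2$. Then some $\boldsymbol\alpha$ on the segment from $\boldsymbol\beta$ to $\boldsymbol\alpha_{\mathbf z}$ has $G(\boldsymbol\alpha)=r^2$. The difference $\boldsymbol\alpha-\boldsymbol\beta$ satisfies both constraints in the definition of $Z$. By convexity, the objective in equation 1.1 is no larger at $\boldsymbol\alpha$ than at $\boldsymbol\beta$. Expanding the squares gives

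$$\|f_{\boldsymbol\alpha}-f_\rho\|_{\mathbf x}^2+\Omega(\boldsymbol\alpha)\le\Delta+2Z .$$

Hence $r^2=G(\boldsymbol\alpha)\le4\Delta+4Z\le(2/3+1/4)r^2$, a contradiction. ∎

### A.3 Proof of Proposition 5

We first check that the entropy integral of $\mathcal B$ for the metric $\max_i|f(x_i)-g(x_i)|$ is at most $CJ$. Under assumption 1, this holds because $p<2$.

Under the weak form, suppose that $\mathcal B$ shatters $n\ge8$ points with margin $s\le1$. The Varshamov–Gilbert bound gives $2^{n/8}$ functions that are $cs$-separated in the empirical $\ell^2$ metric on these points. Hence the fat-shattering dimension satisfies $\operatorname{fat}(s)\le Cs^{-p}$. Alon, Ben-David, Cesa-Bianchi, and Haussler (1997) bound the logarithmic covering number in the maximum metric on $m$ points by $C(1+\operatorname{fat}(cs))\log^2(2m/s)$. The integral is therefore at most $C\log(2m)$.

By homogeneity, take $R=1$. The claim is trivial if $\omega=1$. Otherwise, put $r^2=L\omega$ and

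$$\mathcal F=\{f\in\mathcal B:\|f\|_2\le r\},\qquad W=\sup_{f\in\mathcal F}\left|\|f\|_{\mathbf x}^2-\|f\|_2^2\right| .$$

For $f,g\in\mathcal F$,

$$\|f^2-g^2\|_{\mathbf x}\le2\sqrt{r^2+W}\,\max_i|f(x_i)-g(x_i)| .$$

Symmetrization, Dudley's bound, and Jensen's inequality give $\mathbb EW\le CJ\sqrt{(r^2+\mathbb EW)/m}$. Therefore $\mathbb EW\le C(rJ/\sqrt m+J^2/m)$. Since $\int f^4d\rho_{\mathcal X}\le r^2$ on $\mathcal F$, Bousquet's inequality yields $W\le r^2/2$ with confidence $1-e^{-t}$, once $L$ is large.

On this event, both squared norms of any $f\in\mathcal F$ are at most $3r^2/2$. If $f\in\mathcal B\setminus\mathcal F$, then $rf/\|f\|_2\in\mathcal F$, and so $\frac12\|f\|_2^2\le\|f\|_{\mathbf x}^2\le\frac32\|f\|_2^2$. ∎

### A.4 Proofs of Theorem 1, Corollary 1, and Theorem 2

Put $t=\log(10/\delta)$. In each theorem, the events used below fail with total probability at most $10e^{-t}=\delta$.

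**Proof of Theorem 1.** Put $R=\epsilon\lambda^{-1/2}\ge1$ and $\ell=1+t/(m\lambda^\gamma)$. Then $\lambda_1=\epsilon^2/R$, and condition (i) of proposition 4 holds. Since $\gamma\ge1$, proposition 2 gives

$$q^2t/m+R^2t/m+R^2\omega\le C\ell\epsilon^2 .$$

Under the weak form, the bound on $R^2\omega$ uses $m\lambda\ge\log^2(2m)$.

Take $\boldsymbol\beta=\boldsymbol\beta^0$. Proposition 3(a) with $H=L^2_{\rho_{\mathcal X}}$ gives

$$\|f_{\boldsymbol\beta}-g_\lambda\|_2^2\le C\ell\epsilon^2,\qquad \|\boldsymbol\beta\|_1\le C(R+\sqrt\ell\,\epsilon),\qquad \Omega(\boldsymbol\beta)\le C\ell\epsilon^2 .$$

By proposition 5 and $\omega\le1$,

$$\mathbf T_2\le C\ell\epsilon^2+C(R^2+\ell\epsilon^2)\omega\le C\ell\epsilon^2 .$$

Equation 3.1 gives $\|g_\lambda-f_\rho\|_{\mathbf x}^2\le C\ell\epsilon^2$. Proposition 4 then yields $\mathbf T_3\le C\ell\epsilon^2$ and $\|\boldsymbol\alpha_{\mathbf z}\|_1\le C\ell R$. Thus $f_{\mathbf z}-g_\lambda\in C\ell R\,\mathcal B$, and proposition 5 gives $\mathbf T_4\le C\ell^2R^2\omega\le C\ell^3\epsilon^2$. Proposition 1 completes the bound.

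The choice $\lambda=m^{-\Theta_1/\tau}$ satisfies both $m\lambda^{\tau+p/2}\ge1$ and $m\lambda^\gamma\ge1$. ∎

**Proof of Corollary 1.** Take $\lambda=m^{-2/(2+p)}$ and $t=m\lambda$ in theorem 1. ∎

**Proof of Theorem 2.** In case (b), set $p=1$. This agrees with $\kappa=1$ in equation 2.2, because $\gamma-\tau\le1$. Put $\eta=\lambda^{\kappa/2}$ and $R=\epsilon/\eta$, so that $\lambda_1=\epsilon^2/R$. Condition (i) of proposition 4 holds in case (a), and condition (ii) holds in case (b).

In both cases we have $1\le\kappa\le\gamma\le2\tau$, $\kappa(1+p)\ge2(\gamma-\tau)$, and $m\ge\lambda^{-\tau-\kappa p/2}$. Moreover $m\epsilon^2$ grows at least as a positive power of $m$. Hence

$$\frac{\lambda^{-\gamma}}m\le\frac1\eta,\qquad \epsilon^2\le\lambda^{\gamma/2}\le\eta\le\lambda^{1/2},\qquad \log^2(2m)+\log^2(2/\lambda)\le Cm\epsilon^2. \tag{A.1}$$

Take $\boldsymbol\beta=\boldsymbol\beta^\eta$. Propositions 2 and 3(a), with $H=\mathcal H_K$, give

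$$E^2\le Ctq^2/m\le Ct\epsilon^2/\eta\le Ct .$$

Proposition 3 now gives $\mathbf T_2\le Ct\epsilon^2$, together with

$$\|\boldsymbol\beta\|_1\le C\sqrt t\,R,\qquad \lambda_2\|\boldsymbol\beta\|_2^2\le C\lambda^\gamma(q^2+tR^2)\le Ct\epsilon^2 .$$

So $\Omega(\boldsymbol\beta)\le Ct\epsilon^2$. The Mercer part of proposition 2 and equation A.1 give $\|g_\lambda-f_\rho\|_{\mathbf x}^2\le Ct\epsilon^2$. By proposition 4,

$$\mathbf T_3+\Omega(\boldsymbol\alpha_{\mathbf z})\le Ct\epsilon^2 .$$

Since $\lambda_2=m\lambda^\gamma$, it follows that $m\|\boldsymbol\alpha_{\mathbf z}-\boldsymbol\beta\|_2^2\le Ct\epsilon^2\lambda^{-\gamma}$. Equation 2.1 yields

$$\|f_{\mathbf z}-f_{\boldsymbol\beta}\|_K^2\le Ct\epsilon^2\lambda^{-\gamma/2}\le Ct .$$

Combined with $\|f_{\boldsymbol\beta}-g_\lambda\|_K\le E$, this gives $\|f_{\mathbf z}-g_\lambda\|_K^2\le Ct$. By lemma 2 and equation A.1,

$$\mathbf T_4\le Ct(t+\log m)/m\le Ct^2\epsilon^2 .$$

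Proposition 1 completes the proof. ∎

### A.5 Proof of Lemma 3

Let $V_N$ be the restriction of $\mathcal B$ to $\mathcal X_N$. It is the image of the unit $\ell^1$ ball under the block matrix. We first show that

$$\log\mathcal N_\infty(V_N,s)\le C_\nu N(sN^{1/p})^{-\nu},\qquad s>0, \tag{A.2}$$

for every $\nu\in(0,1)$ in the case of $K^+$, and every $\nu\in(0,2)$ in the case of $K^-$.

Let $M(L)$ count the vectors in $\mathbb Z^N$ with $\ell^1$-norm at most $L$. For integer $L$, splitting into positive and negative parts gives $M(L)\le\binom{2N+L}L$. Hence, for $y>0$ and $0<\vartheta<1$,

$$\log M(Ny)\le Ny\log(1+2/y)+2N\log(1+y/2)\le C_\vartheta Ny^\vartheta. \tag{A.3}$$

For $K^+$, round each coordinate toward zero to the grid $s\mathbb Z$. This produces at most $M(N^{1-1/p}/s)$ centers, and equation A.2 follows.

For $K^-$, we combine rounding with Maurey's empirical method (see Carl, 1985). Put $a=N^{1/2-1/p}$. One center suffices if $s\ge a$, so assume $s<a$. Set

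$$x=\frac{a^2}{s^2N}=(sN^{1/p})^{-2},\qquad \vartheta=\sqrt{\nu/2},\qquad y=\max\{x,x^\vartheta\},\qquad L=\lceil Ny\rceil\le2Ny .$$

Given $\|\mathbf c\|_1\le1$, let $\mathbf c'$ be the average of $L$ independent vectors with mean $\mathbf c$, each equal to zero or to a signed coordinate vector. With $k=2/(1-\vartheta)$, Hoeffding's inequality gives

$$\mathbb E\sum_{i=1}^N\left|\frac as\big(H_N(\mathbf c-\mathbf c')\big)_i\right|^k\le C_\nu N(x/y)^{k/2}=C_\nu N\min\{x,1\}\le C_\nu Ny .$$

Fix a realization that satisfies this bound. Round $(a/s)H_N(\mathbf c-\mathbf c')$ toward zero to $\mathbf n\in\mathbb Z^N$. Then $\|\mathbf n\|_1\le\sum_i|n_i|^k\le C_\nu Ny$, and $aH_N\mathbf c$ lies within uniform distance $s$ of $aH_N\mathbf c'+s\mathbf n$. There are at most $M(L)M(C_\nu Ny)$ such centers. Apply equation A.3 with exponent $\vartheta$ if $x\le1$, and with exponent $\nu/2$ if $x>1$. This proves equation A.2.

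Now let $s<1$. Use equation A.2 with $\nu=p/2$ for $N\le s^{-p}$, and with a permitted $\nu>p$ for $N>s^{-p}$. Both sums over dyadic $N$ are geometric, so

$$\sum_N\log\mathcal N_\infty(V_N,s)\le Cs^{-p}.$$

On all sufficiently large blocks, the single center zero suffices. On $D$, the elements of $\mathcal B$ are linear forms of norm at most one, whose logarithmic covering number is at most $3\log(1+2/s)$. The product of these covers is a cover of $\mathcal B$, and moving its centers into $\mathcal B$ at most doubles the radius. For $s\ge1$, one ball suffices. ∎
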